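# Optimal smooth losses for networked top-k selection: conditioning versus precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ selection over a network can be carried out by minimizing a sum of scalar convex losses, one per agent. The usual pinball loss is neither smooth nor strongly convex, and smoothing repairs only the first defect. We ask which loss is best once it need not resemble the pinball loss. For $n$ agents and $Q$ score levels, we study the largest separation that a loss of condition number $\kappa$ can guarantee between the minimizers of datasets with different $k$-th largest scores. For fixed $Q$ and $k/n$ bounded away from $0$ and $1$, it is $\Theta(n^{-(Q-1)})$ when $\kappa=1$ and $\Theta(n^{-\lceil\log_2Q\rceil})$ for every fixed $\kappa>1$. We also determine the trade-off as $\kappa$ grows to $n$. With the new loss, EXTRA needs $O(\log n\log Q)$ iterations on well-connected networks, whereas the known bound for the smoothed pinball loss is polynomial in $n$.

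## I. Introduction

Suppose that each of $n$ networked agents holds a score and must learn whether it is among the $k$ largest. It is enough for the agents to agree on the $k$-th largest score $\theta_k$. A convenient approach assigns a convex loss $\ell_s:\mathbb R\to\mathbb R$ to each possible score $s$ and minimizes $\sum_i\ell_{s_i}(x)$. Any decentralized solver then becomes a selection algorithm that exchanges a single number per round and needs no spanning tree.

Zhang and Vasconcelos [1] follow this approach with a smoothed pinball loss and the EXTRA algorithm [2], [3]. They round the scores to multiples of a resolution $\Delta$, so that a bounded range contains finitely many levels. We adopt this setting, label the levels $0,\dots,Q-1$ with $Q\ge2$, assume $n\ge 2$, and write
$$L=\lceil\log_2Q\rceil .$$

### A. Motivation

The smoothed pinball loss is not strongly convex, and the iteration bound of [1] is polynomial in $n$ and $1/\Delta$. Its authors optimize this bound over convolution kernels and find that the uniform kernel is best.

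Selection, however, does not require the minimizer to approximate $\theta_k$. It requires only that $\theta_k$ can be read from every point near the minimizer. We may therefore optimize over all losses. Can an exact selection loss be both smooth and strongly convex with a small condition number? If so, how large a solution interval can it retain?

### B. Contributions

The *margin* of a loss is the smallest distance between the minimizers of two datasets with different values of $\theta_k$. Let $\varepsilon^\star$ be the best margin at condition number $\kappa$, under the normalization of Section III. Call $k$ *central* if $\tau n\le k\le(1-\tau)n$ for a fixed $\tau>0$. Implicit constants may depend on $\tau$.

1. For central $k$ and fixed $Q$ and $\kappa>1$, we prove $\varepsilon^\star=\Theta(n^{-L})$. The loss is explicit, and its derivative costs $O(L)$ arithmetic operations. The converse, our main technical result, covers all losses, including those tailored to $n$ and $k$.

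2. For central $k$ and all $2\le\kappa\le n$, we prove
$$\log(1/\varepsilon^\star)=L\log(n/\kappa)+O(\log n+L^2).$$
We also show that the maximum needs asymptotically less precision than the median.

3. Let $\chi$ be the inverse spectral gap of the network. With Chebyshev mixing, EXTRA on the new loss selects in $O(\sqrt\chi\,L\log n)$ rounds. For bounded $\chi$, central $k$ and $Q\le n^{O(1)}$, no loss with $\kappa\le n^{1-\tau}$ improves this order for EXTRA started from an arbitrary bounded state.

### C. Related Work

Optimization-based selection has relied on the pinball loss, through subgradient methods [4]–[7] or smoothing [1]. Linear rates are available in decentralized quantile learning [8], where the goal is statistical accuracy. For exact selection with a scalar convex loss, the earlier guarantees we know of are polynomial in $n$ or $Q$, and we know of no converse that applies to all well-conditioned losses.

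Protocols outside this framework include gossip on complete graphs [9], [10] and aggregation over trees [11]. Bisection with a fresh accelerated consensus at each step also takes $O(\sqrt\chi\,L\log n)$ rounds, with shorter numbers than ours. We claim no improvement on such protocols. Our results determine what one fixed convex problem, chosen without knowledge of the network, can achieve.

Surrogate losses for discrete targets, including the median, are studied in [12], [13]. There the loss must work for every probability distribution. Here $n$ is fixed, so exact recovery is always possible and the difficulty is arithmetic. Encoding a multiset by a minimizer was proposed in [14] as an alternative to encoding it by a sum [15], [16].

We borrow three ideas. Storing discrete information in well-separated digits of a real number appears in [15], [17]. Adversaries that pad a smaller selection problem on both sides appear in [11], [18]. Our repeated approximation of a real functional by integer ones is in the spirit of Frank and Tardos [19], although our functional changes with the dataset.

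### D. Paper Organization

Section II treats quadratic losses, and Section III defines the general problem. Section IV proves the converse, and Section V gives the constructions. Section VI derives iteration bounds, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Prelude – Selection by Averaging

We identify a dataset with its histogram $c\in\mathbb Z_{\ge0}^Q$, whose entries sum to $n$. Put $U_j(c)=\sum_{s\ge j}c_s$. Then
$$\theta_k(c)\ge j\iff U_j(c)\ge k .$$

The best-conditioned losses are $\ell_s(x)=\frac12(x-\zeta_s)^2$ with $\zeta_s\in[0,1]$. Their sum is minimized at the average $\langle\zeta,c\rangle/n$. The positional code $\zeta_0=0$, $\zeta_s=(n+1)^{1-s}$ stores the entire histogram in this average. The following lemma shows that one cannot do better.

**Lemma 1.** *For fixed $Q$ and central $k$, the best margin of such a quadratic loss is $\Theta(n^{-(Q-1)})$.*

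*Proof:* See Appendix A. ∎

Averaging therefore needs about $Q\log_2n$ bits of precision. We will see that an arbitrarily small fixed variation in curvature reduces this to about $L\log_2n$.

## III. Problem Setup

We describe a loss by its derivatives $g_s=\ell_s'$ and write $g=(g_s)_s$.

**Definition 1 (Conditioning).** A loss has *type* $[a,b]$ if, for every $s$ and all $x<y$,
$$a\le\frac{g_s(y)-g_s(x)}{y-x}\le b,\qquad g_s(0)\le0\le g_s(1).$$
It is *$\kappa$-conditioned* if it has type $[1,\kappa]$.

Any finite family of $\mu$-strongly convex, $\kappa\mu$-smooth losses takes this form after a common rescaling and an affine change of variable. The loss may depend on $n$, $k$ and $Q$. As in [1], agents with equal scores use equal losses.

A *real histogram* is a nonnegative real vector with sum $n$. For such a vector $c$, let $x(c)$ be the unique zero of $\langle c,g(\cdot)\rangle$, and put $G(c)=g(x(c))$.

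**Definition 2 (Margin).** The margin of $g$ on a class $\mathcal C$ of datasets is
$$\min\{|x(c)-x(c')|:\ c,c'\in\mathcal C,\ \theta_k(c)\ne\theta_k(c')\},$$
with value $1$ if there is no such pair. We write $\varepsilon(g)$ for the margin on all datasets, and $\varepsilon^\star$ for its supremum over $\kappa$-conditioned losses.

The margin plays the role of the minimum gap in [1]. An estimate of $x(c)$ with error below $\varepsilon(g)/2$ determines $\theta_k$, and no larger tolerance works for all datasets.

Throughout, $\|\cdot\|$ is the Euclidean norm and $P_V$ is the orthogonal projection onto a subspace $V$.

**Lemma 2.** *Let $g$ be $\kappa$-conditioned, and let $c,c'$ be real histograms with $c'-c\in V$. Then $x(c)\in[0,1]$, every entry of $G(c)$ lies in $[-\kappa,\kappa]$, and*
$$|x(c')-x(c)|\le\frac1n\|c'-c\|\,\|P_VG(c)\|,\tag{1}$$
$$\|G(c')-G(c)\|\le\frac{\kappa Q}{n}\|c'-c\|\,\|P_VG(c)\|.\tag{2}$$

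## IV. Analysis

We construct two datasets with different answers and very close minimizers. Each stage halves a window of possible answers and imposes one integer linear constraint. The constraint is chosen so that the minimizer becomes much less sensitive to the remaining freedom.

### A. Halving the Window

Put $\sigma_{js}=1$ if $s\ge j$, and $\sigma_{js}=-1$ otherwise.

**Lemma 3.** *Let vectors $p_s$ be indexed by $I=\{a,\dots,a+2d\}$, and let $\nu$ be any vector. There are a half $I'$, equal to $\{a,\dots,a+d\}$ or $\{a+d,\dots,a+2d\}$, and convex combinations $p'_s=\sum_{r\in I}\pi_{sr}p_r$ for $s\in I'$, such that $\langle\nu,p'_s\rangle$ does not depend on $s$ and*
$$\sum_r\pi_{sr}\sigma_{jr}=\sigma_{js}/3\qquad\text{whenever }j-1,\,j\in I'.$$

*Proof:* See Appendix B. ∎

### B. Integer Constraints

For a lattice $\Lambda$ spanning $V$, its dual is $\Lambda^*=\{u\in V:\langle u,\Lambda\rangle\subseteq\mathbb Z\}$. Let $\lambda^*(\Lambda)$ be the length of a shortest nonzero vector of $\Lambda^*$. We use two published facts.

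- If $u\in\Lambda^*$ is primitive, then $\langle u,\Lambda\rangle=\mathbb Z$. The lattice $\Lambda\cap u^\perp$ spans $V\cap u^\perp$, has determinant $\|u\|\det\Lambda$, and has dual $P_{u^\perp}\Lambda^*$ [20, Ch. 1].
- A lattice of rank $r$ contains $r$ linearly independent vectors of length at most $r/\lambda^*(\Lambda)$ [21].

**Lemma 4.** *Let $\Lambda$ be a lattice of integer vectors, of rank $r\ge1$ and with span $V$.*

*(i) If $r\ge2$ and $u$ is a shortest nonzero vector of $\Lambda^*$, then $\lambda^*(\Lambda\cap u^\perp)\ge\lambda^*(\Lambda)/2$.*

*(ii) If $r\ge2$, $0\ne\psi\in V$ and $\lambda^*(\Lambda)>1/M>0$, then some primitive $u\in\Lambda^*$ satisfies $\operatorname{dist}(u,\mathbb R\psi)\le1/M$ and $\lambda^*(\Lambda\cap u^\perp)\ge1/(2M)$.*

*(iii) Every point of a translate $z+V$ is a convex combination of points of $z+\Lambda$ within distance $r^2\min\{\det\Lambda,\,1/\lambda^*(\Lambda)\}$ of it.*

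*Proof:* See Appendix C. ∎

### C. A Bound for Every Loss

**Theorem 1 (Converse).** *Let $N=\min\{k,\ n-k+1,\ n/\kappa\}$. Every $\kappa$-conditioned loss satisfies*
$$\varepsilon(g)\le\frac{2Q^3\kappa}{n}\left(\frac{(3Q)^{15}}{N}\right)^{L-1}.$$

*Proof:* We use only the levels $0,\dots,m$, where $m=2^{L-1}$. Note that $L\le m<Q$ and $3^{L-1}<Q^2$. Set
$$M=\frac{N}{2^{13}Q^{11}},\qquad C=2^8Q^4,\qquad E=Q^2M,\qquad\gamma=4Q^4E=\frac{N}{8QC}.$$
Since $4C/M\le(3Q)^{15}/N$, it suffices to prove
$$\varepsilon(g)\le\frac{2Q^3\kappa}{n}\left(\frac{4C}{M}\right)^{L-1}.\tag{3}$$
Applying (1) to two datasets with different answers that differ in one score gives $\varepsilon(g)\le2Q\kappa/n$. This proves (3) if $M<2$, so assume $M\ge2$.

*Invariants.* Let $c^\circ=(n-k+\frac12)e_0+(k-\frac12)e_m$. For $t=0,\dots,L-1$ we construct:

- a lattice $\Lambda_t\subseteq\mathbb Z^{m+1}$ of rank $m-t$, with span $V_t\subseteq\mathbf 1^\perp$;
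- an integer vector $z_t$ with sum $n$;
- a window $I_t$ of $2^{L-1-t}+1$ consecutive levels;
- points $p_s\in z_t+V_t$ for $s\in I_t$, with convex hull $H_t$.

They will satisfy the following conditions.

(a) $\lambda^*(\Lambda_t)\ge2^{-t}/M$.

(b) Every entry of $p_s$ is at least $(2Q-t)E$, and $\|p_s-c^\circ\|\le3\gamma+tE$.

(c) Whenever $j-1,j\in I_t$,
$$\big|U_j(p_s)-(k-\tfrac12)-3^{-t}\gamma\,\sigma_{js}\big|\le(2Q+t)QE.$$

(d) $\det\Lambda_t\cdot\|P_{V_t}G(c)\|\le\kappa Q\,(4C/M)^t$ for all $c\in H_t$.

By (b), $H_t$ consists of real histograms and has diameter at most $8\gamma$. Since $\kappa/n\le1/N$, inequality (2) then gives
$$\|G(c')-G(c)\|\le\|P_{V_t}G(c)\|/C\qquad(c,c'\in H_t).\tag{4}$$

*Initialization.* Take $\Lambda_0=\mathbb Z^{m+1}\cap\mathbf 1^\perp$, $z_0=ne_0$, $I_0=\{0,\dots,m\}$ and
$$p_s=c^\circ+\gamma(2e_s-e_0-e_m)+2QE\sum_{i=1}^m(e_i-e_0).$$
A nonzero dual vector has a nonzero integer product with some $e_i-e_0$. Its length is therefore at least $1/\sqrt2$, which gives (a).

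The last term of $p_s$ has norm at most $2Q^2E\le\gamma/8$ and changes each $U_j$ by at most $2Q^2E$. Both nonzero entries of $c^\circ$ are at least $N/2\ge\gamma+2Q^2E$. These facts give (b) and (c). Condition (d) follows from $\det\Lambda_0=\sqrt{m+1}$ and Lemma 2.

*Choosing the constraint.* Let $t\le L-2$. If $P_{V_t}G$ vanishes somewhere on $H_t$, then by (4) it vanishes on all of $H_t$, and we go directly to the final step. Otherwise choose a unit vector $\nu$ as follows.

- Case A: $\lambda^*(\Lambda_t)\le C/M$. Let $u$ be a shortest nonzero dual vector, and put $\nu=u/\|u\|$.
- Case B: $\lambda^*(\Lambda_t)>C/M$. Let $\nu$ be the direction of $P_{V_t}G(c)$ at any one point $c\in H_t$.

Lemma 3 gives a window $I_{t+1}$ and points $p'_s\in H_t$. They satisfy (b), and they satisfy (c) on $I_{t+1}$ with $3^{-t-1}$ in place of $3^{-t}$.

Fix $s_0\in I_{t+1}$ and put $\psi=P_{V_t}G(p'_{s_0})$. In Case B, now take $u$ from Lemma 4(ii), with its sign chosen so that $\langle u,\psi\rangle\ge0$. In both cases $u$ is primitive and
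$$\operatorname{dist}(u,\mathbb R\psi)\le\frac CM,\qquad\left\|\frac u{\|u\|}-\nu\right\|\le\frac4C.\tag{5}$$
This is immediate in Case A. In Case B, the sine of the angle between $u$ and $\psi$ is at most $1/C$, so their directions differ by at most $2/C$. By (4), the direction of $\psi$ differs from $\nu$ by at most $2/C$.

Put $\Lambda_{t+1}=\Lambda_t\cap u^\perp$. Parts (i) and (ii) of Lemma 4 give (a) at stage $t+1$.

*Imposing the constraint.* Let $J$ be an integer nearest to $\langle u,p'_{s_0}-z_t\rangle$. Choose $z_{t+1}\in z_t+\Lambda_t$ with $\langle u,z_{t+1}-z_t\rangle=J$. The points of the next stage are
$$p''_s=p'_s-\frac{\langle u,p'_s-z_t\rangle-J}{\|u\|^2}\,u\ \in\ z_{t+1}+V_{t+1}.$$
Because $\langle\nu,p'_s-p'_{s_0}\rangle=0$, conditions (5) and (a) give
$$\|p''_s-p'_s\|\le\frac4C\cdot8\gamma+\frac1{2\|u\|}\le\frac E2+\frac E2=E.$$
Since $|U_j(y)|\le Q\|y\|$, conditions (b) and (c) hold at stage $t+1$.

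For (d), the first part of (5) gives
$$\|u\|\,\|P_{V_{t+1}}\psi\|=\|\psi\|\operatorname{dist}(u,\mathbb R\psi)\le\frac CM\|\psi\|.$$
The point $p'_{s_0}$ moves by at most $1/(2\|u\|)$, so (2) gives
$$\|u\|\,\|G(p''_{s_0})-G(p'_{s_0})\|\le\frac{\kappa Q}{2n}\|\psi\|\le\frac CM\|\psi\|.$$
Adding these bounds and using $\det\Lambda_{t+1}=\|u\|\det\Lambda_t$, we obtain
$$\det\Lambda_{t+1}\,\|P_{V_{t+1}}G(p''_{s_0})\|\le\frac{2C}{M}\det\Lambda_t\,\|\psi\|.$$
By (4) at stage $t+1$, moving to any other point of $H_{t+1}$ costs at most a factor $2$. This proves (d).

*Final step.* At the last stage reached, choose $j$ with $j-1,j\in I_t$. We have $3^{-t}\gamma>4Q^2E>(2Q+t)QE$, so (c) gives
$$U_j(p_{j-1})<k-\tfrac12<U_j(p_j).$$
Hence some $c\in H_t$ has $U_j(c)=k-\frac12$.

By Lemma 4(iii) and (a), $c$ is a convex combination of points of $z_t+\Lambda_t$ within distance $Q^2\min\{\det\Lambda_t,QM\}$ of $c$. This distance is at most $QE$, and the entries of $c$ are at least $QE$. All these points are therefore datasets.

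Their values of $U_j$ are integers with average $k-\frac12$. One of the datasets thus has $\theta_k\ge j$, and another has $\theta_k<j$. Applying (1) to both gives
$$\varepsilon(g)\le\frac{2Q^2}{n}\det\Lambda_t\,\|P_{V_t}G(c)\|.$$
The right side is zero if we stopped early. Otherwise (d) yields (3). ∎

## V. Smooth Losses with Optimal Margin

### A. Splicing

The minimizers of a loss form a finite set. We insert a small copy of a second loss at each of them, and the choice of second loss may depend on the minimizer.

**Lemma 5.** *Let $\eta,\delta\in(0,1]$, and let $g$ have type $[1+\eta,\kappa-\eta]$. Suppose that its minimizers on a class $\mathcal C$ lie in a set $X\subseteq[0,1]$ whose points are at least $\delta$ apart. For each $x\in X$, let $g^x$ be $\kappa$-conditioned, with margin at least $\varepsilon$ on $\{c\in\mathcal C:x(c)=x\}$. Then some $\kappa$-conditioned loss has margin at least $\eta\delta\varepsilon/(8\kappa)$ on $\mathcal C$.*

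*Proof:* See Appendix D. ∎

A *sum query of range $R$* returns $\langle a,c\rangle$ for a chosen vector $a\in\{0,\dots,R\}^Q$.

**Theorem 2 (Construction).** *Let $\kappa>1$ and $\omega=\min\{\kappa-1,1\}$. If $T$ adaptive sum queries of range $R$ determine $\theta_k$, then some $\kappa$-conditioned loss has margin at least $(\omega/(32nR))^T$. In particular,*
$$\varepsilon^\star\ge\left(\frac{\omega}{32n}\right)^L.$$

*Proof:* We may assume $\kappa\le2$. Work upward through the query tree, associating with each node the datasets that reach it. At a leaf, $\theta_k$ is constant, so $g_s(x)=x$ has margin $1$.

At a node with query $a$, take
$$g_s(x)=\frac{1+\kappa}2\Big(x-\frac{a_s}R\Big).$$
Its minimizer is $\langle a,c\rangle/(nR)$. Apply Lemma 5 with $\eta=\omega/2$, $\delta=1/(nR)$ and the losses of the children. The margin is multiplied by at least $\omega/(32nR)$.

Finally, bisection finds $\theta_k$ from $L$ counts $U_j$, each of range $1$. ∎

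**Example 1.** Take $\kappa=2$ and $Q=2^L$, and let $j_1,\dots,j_L$ be the thresholds that bisection visits on the dataset $c$. The construction gives
$$x(c)=16\sum_{t=1}^LU_{j_t}(c)\,(32n)^{-t}.$$
A fixed convex problem thus writes the transcript of an adaptive search in the digits of its minimizer. For $n=10^4$ and $Q=256$, the margin exceeds $2^{-147}$. The positional code of Section II uses about $3400$ bits. Both exceed double precision.

### B. Larger Condition Numbers

A smoothed pinball loss with a ridge term locates $\theta_k$ up to a rank error of $O(Qn/\kappa)$. We then apply Theorem 2 to the few agents that remain in question.

**Theorem 3.** *For $2\le\kappa\le n$,*
$$\varepsilon^\star\ge\frac1{2^{12}Q^2n^{14}}\left(\frac{\kappa}{352\,Qn}\right)^L.$$

*Proof:* For $\kappa<8$ this follows from Theorem 2. Otherwise put $A=\lfloor\kappa\rfloor-3\ge\kappa/2$ and $D=\lceil2nQ/A\rceil$. Let $[y]$ denote $y$ clipped to $[0,1]$. The loss
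$$g_s(x)=2x+\frac AQ\Big([Qx-s]-\frac{n-k}n\Big)$$
has type $[2,\kappa-1]$. The number $y=Qx(c)$ satisfies
$$\sum_sc_s[y-s]=n-k-\frac{2ny}A\ \in\ [\,n-k-D,\ n-k\,].$$
Solving on the unit interval that contains $y$ shows that $y$ is a fraction with denominator at most $(A+2)n\le\kappa n$. Distinct minimizers are therefore at least $1/(Q\kappa^2n^2)$ apart.

Let $a=\lfloor y\rfloor$. Scores below $a$ contribute $1$ to the sum, and scores above $a$ contribute $0$. Hence $\theta_k\ge a$ and $U_{a+1}\le k+D$. Reversing the levels and replacing $k$ by $n-k+1$ gives a second loss. Its minimizer determines a level $b$ with $\theta_k\le b$ and $U_b\ge k-1-D$.

Fix these two minimizers and the counts $U_{a+1}$ and $U_b$. On the resulting class, either $\theta_k$ is constant, or it is the $(k-U_b)$-th largest of the
$$n_1=U_{a+1}-U_b\le2D+1$$
scores strictly between $a$ and $b$.

In the second case, put $n_0=\lceil2(n-n_1)/\kappa\rceil$ and $B=(n-n_1)/n_0$, with $B=1$ if $n_1=n$. Then $1\le B\le\kappa/2$ and
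$$n_0+n_1\le(8Q+6)n/\kappa\le11Qn/\kappa.$$
Let $\bar g$ be the $2$-conditioned loss of Theorem 2 for $n_0+n_1$ agents and rank $k-U_b$. Assign $B\bar g_s$ to each level $a<s<b$, and $\bar g_0$ to every other level.

This loss is $\kappa$-conditioned. Its aggregate is $B$ times the aggregate of $\bar g$ on the $n_1$ inner scores together with $n_0$ zeros. Adding zeros does not change the requested order statistic. The margin on the class is therefore at least $(\kappa/(352Qn))^L$.

Now apply Lemma 5 four times with $\eta=1$, from the inside out. Each of the two counts is represented by a quadratic loss of slope $2$ and costs a factor at most $8\kappa n\le8n^2$. Each of the two pinball-type losses costs at most $8Q\kappa^3n^2\le8Qn^5$. ∎

**Corollary 1 (Optimal margin).** *Let $k$ be central and $n\to\infty$.*

*(i) For fixed $Q$ and fixed $\kappa>1$, $\ \varepsilon^\star=\Theta(n^{-L})$.*

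*(ii) Uniformly in $Q$ and $2\le\kappa\le n$, $\ \log(1/\varepsilon^\star)=L\log(n/\kappa)+O(\log n+L^2)$.*

*(iii) If $Q\le n^{O(1)}$ and $2\le\kappa\le n^{1-\tau}$, then $\log(1/\varepsilon^\star)=\Theta(L\log n)$.*

*Proof:* Parts (i) and (ii) follow from Theorems 1–3, since $N\ge\tau n/\kappa$.

The upper bound in (iii) is Theorem 2. For the lower bound, note that $N\ge n^\tau$ for large $n$ and that discarding levels cannot decrease the margin. Apply Theorem 1 to $Q'=\min\{Q,\lfloor n^{\tau/30}/3\rfloor\}$ levels. This gives $\varepsilon^\star\le n^{-\tau L'/2}$, where $L'=\lceil\log_2Q'\rceil=\Omega(L)$. ∎

### C. Dependence on the Desired Quantile

In the experiments of [1], extreme scores take longer to find than the median. For optimal losses, the required precision is ordered the other way.

**Theorem 4.** *For $k=1$, $\kappa\ge2$ and $L\ge2$,*
$$\log(1/\varepsilon^\star)=O\big(L(L+\log n)/\log L\big).$$

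*Proof:* Put $q=\lceil\sqrt L\rceil+3$ and $B=\lceil n^{1/q^2}\rceil$. We maintain a window $I$ that contains the maximum. Let $n_I\ge1$ be the number of scores in it.

While $|I|>q$, split $I$ into at most $q^2$ consecutive blocks of at most $\lceil|I|/q^2\rceil$ levels. Let their counts be $C_0,C_1,\dots$ in increasing order of level. Query $Y=\sum_jC_jB^j$ and $Y'=\sum_jjC_jB^j$, and put $\bar\jmath=Y'/Y$.

The maximum lies in a block of index at least $\bar\jmath$. Jensen's inequality with weights $C_jB^j/Y$ gives $n_I/Y\ge B^{-\bar\jmath}$, and so
$$\sum_{j\ge\bar\jmath+q}C_j\le YB^{-\bar\jmath-q}\le n_I\,n^{-1/q}.$$
Query the left side.

- If it is positive, keep those blocks. This divides $n_I$ by at least $n^{1/q}$, so it happens at most $q$ times.
- If it is zero, keep the blocks with $\bar\jmath\le j<\bar\jmath+q$. The new window has at most $\max\{q,2|I|/q\}$ levels, so this happens $O(L/\log L)$ times.

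Finish by bisection once $|I|\le q$. We have used $O(L/\log L)$ queries of range at most $q^22^{q^2}n=2^{O(L)}n$, and Theorem 2 applies. ∎

For $Q=n$ and $\kappa=2$, the median thus needs $\Theta(\log^2n)$ bits of precision, while the maximum needs $O(\log^2n/\log\log n)$.

## VI. Complexity of Distributed Top-k Selection

Let $W$ be a symmetric weight matrix with $W\mathbf 1=\mathbf 1$, $-I\preceq W\preceq I$ and second largest singular value $\sigma_2<1$. Put $\chi=1/(1-\sigma_2)$. With $\mathbf g(w)_i=g_{s_i}(w_i)$ and the step sizes of [3], EXTRA is
$$w^{t+1}=w^t-\frac1{4\kappa}\Big(\mathbf g(w^t)+v^t+\frac\kappa2(I-W)w^t\Big),$$
$$v^{t+1}=v^t+\frac\kappa2(I-W)w^{t+1}.$$
It has the fixed point $w^\star=x(c)\mathbf 1$, $v^\star=-\mathbf g(w^\star)$.

Call an initial state *admissible* if $|w_i^0|\le2$, $|v_i^0|\le2\kappa$ and $\sum_iv_i^0=0$. This includes the zero state and the fixed point of any earlier dataset. We say that EXTRA *selects at time $T$* if a single decoding rule maps $w_i^T$ to $\theta_k$ for every agent, dataset and admissible initial state.

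**Theorem 5 (Margin and iteration complexity).** *Let $g$ be $\kappa$-conditioned with margin $\varepsilon$. EXTRA selects at every time*
$$T>39(\kappa+\chi)\ln(56\chi n/\varepsilon^2).$$
*On every network, it fails to select at each time $T\le\log_3(1/\varepsilon)$.*

*Proof:* For $1$-strongly convex, $\kappa$-smooth local losses and $v^0\perp\mathbf 1$, Li and Lin [3, Theorem 1] show that
$$\rho_t=2\kappa\|w^t-w^\star\|^2+\kappa^{-1}(v^t-v^\star)^\top(I-W)^\dagger(v^t-v^\star)$$
satisfies $\rho_{t+1}\le\big(1-\frac1{39(\kappa+\chi)}\big)\rho_t$. Admissibility gives $\rho_0\le27\kappa\chi n$. For the stated $T$, we get $\|w^T-w^\star\|<\varepsilon/2$, and decoding to the nearest minimizer succeeds.

For the second claim, use the norm $\max\{\|w\|,\|v\|/\kappa\}$ on states. One iteration can be inverted. The second equation gives $v^t$, and the first then determines $w^t$ as the fixed point of a $\frac12$-contraction.

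If two output states are at distance $r$, their predecessors differ by at most $2\kappa r$ in $v$ and by at most $2(r+r/2)=3r$ in $w$. The inverse is thus $3$-Lipschitz. It also preserves $\sum_iv_i$.

Let $c,c'$ attain the margin. Starting at the fixed point of $c'$ shows that $x(c')$ must be decoded as $\theta_k(c')$. Now take the fixed point of $c$, replace its entry $w_1$ by $x(c')$, and run the iteration for $c$ backward $T$ times. The resulting state is within $3^T\varepsilon\le1$ of the fixed point, so it is admissible. From this state, agent $1$ decodes incorrectly at time $T$. ∎

**Corollary 2.** *With the loss of Theorem 2 for $\kappa=2$, EXTRA selects after $O(\chi(L\log n+\log\chi))$ iterations. With Chebyshev mixing, it selects after $O(\sqrt\chi\,L\log n)$ communication rounds. If $\chi=O(1)$, $k$ is central and $Q\le n^{O(1)}$, then the least selection time of EXTRA over all losses with $\kappa\le n^{1-\tau}$ is $\Theta(L\log n)$.*

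*Proof:* The first and last claims follow from Theorems 2 and 5 and Corollary 1(iii).

For the second, assume $\sigma_2>0$. As in [22], replace $W$ by $T_d(W/\sigma_2)/T_d(1/\sigma_2)$, where $T_d$ is the Chebyshev polynomial of degree $d=\lceil\sqrt\chi\rceil$. Since $T_d(1/\sigma_2)\ge1+d^2(1-\sigma_2)\ge2$, the new matrix has inverse gap at most $2$. Multiplying by it takes $d$ rounds. ∎

Each agent still transmits one scalar per round and keeps a constant number of scalars between rounds. The corresponding bound of [1], with their multiplicity parameter $g_m$, is
$$O\Big(\sqrt\chi\,\max\Big\{\frac{n^2}{g_m^2\Delta^2},\ \frac{n^{3/2}}{g_m\Delta},\ \sqrt n\Big\}\Big).$$

**Remark 1.** The rate in Theorem 5 depends on $\kappa+\chi$, so plain EXTRA can afford a condition number as large as $\chi$. Theorem 3 with $\kappa=\min\{n,\max\{2,\chi\}\}$ gives $O\big(\chi(L\log(Qn/\kappa)+\log(n\chi))\big)$ iterations.

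## VII. Conclusion and Future Work

Exact top-$k$ selection admits a scalar loss whose condition number is arbitrarily close to one. Its cost is precision: for central $k$ and fixed $Q$ and $\kappa>1$, resolving the minimizer to $\lceil\log_2Q\rceil\log_2n+O(1)$ bits is necessary and sufficient. A larger condition number replaces $n$ by $n/\kappa$ in the leading term, up to the additive error in Corollary 1(ii).

We do not know the exact size of that additive term, or whether Theorem 4 is tight. It is also open whether losses that depend on an agent's identity, as well as its score, can have a larger margin.

## Appendix: Proof of Lemmas

### A. Proof of Lemmas 1 and 2

For Lemma 1, the positional code separates distinct histograms by at least $(n+1)^{2-Q}/n$.

Conversely, let $M=\lfloor\min\{k,n-k\}/Q\rfloor$. The numbers $\sum_{s\ge1}y_s(\zeta_s-\zeta_0)$, for $y\in\{0,\dots,M\}^{Q-1}$, lie in an interval of length $QM$. By the pigeonhole principle, there is a nonzero integer vector $z$ with sum zero such that $|\langle\zeta,z\rangle|\le QM^{2-Q}$ and its negative part $z^-$ has mass at most $QM$.

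Choose $j$ and the sign of $z$ so that $U_j(z)<0$. Add scores at levels $0$ and $Q-1$ to $z^-$ to obtain a dataset $c$ with $U_j(c)=k$. Then $c+z$ is a dataset with a different answer. The two minimizers differ by at most $QM^{2-Q}/n$, and $M=\Theta(n)$.

For Lemma 2, the sign conditions give $x(c)\in[0,1]$. Each $g_s$ is $\kappa$-Lipschitz and has a zero in $[0,1]$, so $|g_s|\le\kappa$ there.

The function $\langle c',g(\cdot)\rangle$ increases at rate at least $n$. It vanishes at $x(c')$ and equals $\langle c'-c,P_VG(c)\rangle$ at $x(c)$. This gives (1). The Lipschitz bound then gives (2). ∎

### B. Proof of Lemma 3

Let $I'$ be a half on which $\phi_s=\langle\nu,p_s\rangle$ has the smaller range, and let $I''$ be the other half. Let $e$ be the endpoint of $I$ that belongs to $I'$. For $s\in I'$, the number
$$\max_{I''}\phi-\big(\phi_s-\min_{I'}\phi\big)$$
lies between $\min_{I''}\phi$ and $\max_{I''}\phi$. It therefore equals $\langle\nu,q_s\rangle$ for some convex combination $q_s$ of the points indexed by $I''$.

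Put $p'_s=(p_s+q_s+p_e)/3$. Then $\langle\nu,p'_s\rangle$ is constant in $s$. If $j-1,j\in I'$, then $\sigma_{jr}=-\sigma_{je}$ for every $r\in I''$. The contributions of $q_s$ and $p_e$ cancel, leaving $\sigma_{js}/3$. ∎

### C. Proof of Lemma 4

Let $u\in\Lambda^*$ be primitive, and let $y'$ be a nonzero vector in the dual of $\Lambda\cap u^\perp$. It has a lift $y=y'+\alpha u\in\Lambda^*$ with $|\alpha|\le\frac12$, so $0<\|y\|\le\|y'\|+\|u\|/2$.

(i) A shortest vector $u$ is primitive. Since $\|y\|\ge\|u\|$, we get $\|y'\|\ge\|u\|/2$.

(ii) The cylinder $\{y\in V:\operatorname{dist}(y,\mathbb R\psi)\le1/M\}$ is convex and symmetric and has infinite volume. By Minkowski's theorem it contains a nonzero point of $\Lambda^*$. A shortest such point $u$ is primitive and has $\|u\|>1/M$. If $\|y'\|<1/(2M)$, the lift $y$ lies in the cylinder and is shorter than $u$, which is impossible.

(iii) A lattice of integer vectors has determinant at least $1$, because its Gram determinant is a positive integer. For a shortest dual vector $u$, this gives $\|u\|\det\Lambda=\det(\Lambda\cap u^\perp)\ge1$, where the zero lattice has determinant $1$. Hence $1/\lambda^*(\Lambda)\le\det\Lambda$.

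Take $r$ independent lattice vectors of length at most $r/\lambda^*(\Lambda)$. Translates of their parallelepiped tile $z+V$ and have vertices in $z+\Lambda$. Each has diameter at most $r^2/\lambda^*(\Lambda)$. ∎

### D. Proof of Lemma 5

Put $h=\eta\delta/(4\kappa)$. For $x\in X$ and $y\in[x,x+h]$, define
$$d_s(y)=g_s(x)+h\,g^x_s\Big(\frac{y-x}h\Big)-g_s(y).$$
At both endpoints $|d_s|\le h\kappa$, and $d_s(x)\le0$.

Extend $d_s$ linearly across the gaps between these intervals, and by constants on the two unbounded rays. The gaps have length at least $\delta/2$, so the slope of $d_s$ on them has absolute value at most $\eta$. Thus $g_s+d_s$ has difference quotients in $[1,\kappa]$ everywhere. It is nonpositive at $0$ and at least $1-h\kappa>0$ at $2$. Hence
$$\tilde g_s(y)=\tfrac12(g_s+d_s)(2y)$$
is $\kappa$-conditioned.

Let $c\in\mathcal C$ have minimizer $x$ under $g$ and minimizer $\xi\in[0,1]$ under $g^x$. Since $\langle c,g(x)\rangle=0$, its minimizer under $\tilde g$ is $(x+h\xi)/2$.

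Datasets with different values of $x$ are therefore separated by at least $\delta/4$. Datasets with the same $x$ and different answers are separated by at least $h\varepsilon/2=\eta\delta\varepsilon/(8\kappa)$. This proves the lemma.

For the bisection loss, take $X=\{0,1/n,\dots,1\}$. Evaluating $\tilde g_s$ requires either one evaluation of an inner loss or two evaluations at the endpoints $0$ and $1$. An endpoint evaluation requires only one further endpoint evaluation. The derivative therefore costs $O(L)$ arithmetic and rounding operations. ∎
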